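# 0/1–Integer Programming: Optimization by Verification Has Nearly Quadratic Oracle Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal F\subseteq\{0,1\}^n$ be given by one of its points and an oracle. Schulz, Weismantel, and Ziegler proved that linear optimization, augmentation, and irreducible augmentation over $\mathcal F$ are strongly polynomial time equivalent. We sharpen both of their reductions and weaken the oracle to *verification*, which only tells whether a given feasible point is optimal for a given objective function:

- optimization takes $O(n^2\log^2 n)$ verification calls, or $O(n^2\log n)$ augmentation calls,
- irreducible augmentation takes $\lceil\log_2(n+1)\rceil$ optimization calls, and
- every algorithm for optimization, even a randomized one, needs $\Omega(n^2/\log n)$ verification calls in the worst case.

The algorithms are deterministic and strongly polynomial, and they use no Diophantine approximation.

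## 1 Introduction

We determine, up to logarithmic factors, how many yes/no questions about optimality are needed to maximize a linear function over an unknown set $\mathcal F\subseteq\{0,1\}^n$. Throughout, $n\ge 2$, one point $x^0\in\mathcal F$ is known, and all further information on $\mathcal F$ comes from an oracle. Schulz, Weismantel, and Ziegler [SWZ95] compared the following three problems.

> **The Optimization Problem (OPT)**
> For $c\in\mathbb Z^n$, compute a maximizer of $cx$ over $\mathcal F$.

> **The Augmentation Problem (AUG)**
> For $c\in\mathbb Z^n$ and $x\in\mathcal F$, compute some $y\in\mathcal F$ with $cy>cx$, or report that $x$ is optimal.

The vector $y-x$ is *reducible* if it is a sum of nonzero vectors $v,v'$ with disjoint supports such that $x+v,\,x+v'\in\mathcal F$. Otherwise it is *irreducible*.

> **The Irreducible Augmentation Problem (IRR–AUG)**
> Solve (AUG) with the additional requirement that $y-x$ be irreducible.

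Their main theorem says that these problems are equivalent in strongly oracle–polynomial time. With $C:=\max_j|c_j|+1$, they solve (OPT) by $O(n\log C)$ calls of (AUG), and (IRR–AUG) by $O(n+\log(nC))$ calls of (OPT). After the preprocessing of Frank and Tardos [FT87], which achieves $\log C=O(n^3)$, these bounds become $O(n^4)$ and $O(n^3)$.

Later work introduced geometric scaling [SW02, LPPP18]. Deza and Pokutta [DP26] recently showed that this method makes at most $5n^2\ln n$ augmentations. Their count leaves out the unsuccessful oracle calls. Combined with [FT87], it gives $O(n^3)$ calls in total.

An augmentation oracle returns a whole point. The following oracle returns a single bit.

> **The Verification Problem (VER)**
> For $c\in\mathbb Z^n$ and $x\in\mathcal F$, decide whether $x$ maximizes $cx$ over $\mathcal F$.

This problem is known to be polynomial time equivalent to (OPT), see Schulz [Sch09]. Chubanov [Chu21] uses it to reach an optimum along at most $n$ edges of $\operatorname{conv}\mathcal F$. Since $n+1$ verifications simulate one augmentation, the bounds above yield $O(n^3\log n)$ calls of (VER). We remove a factor of almost $n$ and show that the resulting exponent is optimal. We write $\log$ for the binary logarithm and put
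$$\ell:=\min\{n\log n,\ \log(nC)\}.$$

**Theorem 1.1**

(a) *There is a deterministic strongly oracle–polynomial time algorithm that solves* (OPT) *by $O(n\ell\log n)=O(n^2\log^2 n)$ calls of* (VER). *With an oracle for* (AUG) *or* (IRR–AUG) *it makes $O(n\ell)=O(n^2\log n)$ calls, unsuccessful ones included. If the running time is unrestricted, $n(n+1)/2$ calls of* (VER) *suffice.*

(b) (IRR–AUG) *can be solved in deterministic strongly oracle–polynomial time by $\lceil\log(n+1)\rceil$ calls of* (OPT).

(c) *Every randomized algorithm that solves* (OPT) *for all $\mathcal F$ with probability at least $1/2$, given an oracle for* (VER), *makes $\Omega(n^2/\log n)$ calls in the worst case. This holds regardless of running time, and already for $\log C=O(n)$.*

| Problem | Oracle | Calls in [SWZ95] | Calls here |
|---|---|---|---|
| (OPT) | (AUG) | $O(n^4)$ | $O(n^2\log n)$ |
| (OPT) | (VER) | not treated | $O(n^2\log^2n)$, and $\Omega(n^2/\log n)$ are needed |
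| (IRR–AUG) | (OPT) | $O(n^3)$ | $\lceil\log(n+1)\rceil$ |

Parts (a), (b), and (c) are proved in Sections 2, 3, and 4. Most of the work goes into (c). We know of no earlier superlinear lower bound for this oracle. The $\Omega(n^{3/2})$ bound of [DP26] concerns particular augmentation rules, and the nearly quadratic bound of Vempala [Vem26] concerns membership oracles for convex bodies.

## 2 An Algorithm for Optimization by Verification

In this section we prove Theorem 1.1(a). The framework is the geometric scaling of Schulz and Weismantel [SW02], with two additions. A short augmentation vector is identified by correspondingly few calls, and a stack of observed ratios lets us skip the scales at which nothing happens.

Fix $x\in\mathcal F$ and *prices* $g_1,\dots,g_n\ge0$. For all $y\in\{0,1\}^n$,
$$c(y-x)-\sum_j g_j|y_j-x_j|=w(y-x),\qquad\text{where } w_j:=c_j-g_j(1-2x_j).\tag{1}$$
So one call of (VER) decides whether the left side is positive for some $y\in\mathcal F$. Rational objective functions are scaled to integers without further mention. The price $g_j=|c|_1$ in effect forbids a change of coordinate $j$.

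For $y\ne x$ let $\rho(x,y):=c(y-x)/|y-x|_1$. We call $x$ *$\mu$–stable* if $\rho(x,y)\le\mu$ for all $y\in\mathcal F\setminus\{x\}$. Thus $0$–stable means optimal. The first lemma uses a familiar halving search for minimal sets, see, e.g., [Jun04].

**Lemma 2.1** *Let $\mu\ge0$. One call of* (VER) *decides whether $x$ is $\mu$–stable. If it is not, a point $y\in\mathcal F$ with $\rho(x,y)>\mu$ can be found by $n$ further calls. Alternatively, such a point $y$ can be found by $O(|y-x|_1\log n)$ calls.*

**Proof.** Call $J\subseteq N:=\{1,\dots,n\}$ *sufficient* if it contains the support of $y-x$ for some $y\in\mathcal F$ with $\rho(x,y)>\mu$. One call tests this, with prices $\mu$ on $J$ and $|c|_1$ elsewhere. The point $x$ is $\mu$–stable exactly if $N$ is not sufficient. Supersets of sufficient sets are sufficient. An inclusion–minimal sufficient set is itself the support of a suitable $y-x$, and therefore determines $y$. Starting from $J=N$ and trying to delete each index in turn, we find such a set by $n$ calls.

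For the second bound, start with $J=N$ and process $I=N$ as follows. If $J\setminus I$ is sufficient, replace $J$ by it. Otherwise $I$ *fails*, and if $|I|>1$ we split $I$ into two halves and process these in turn.

Each element of the final set $J$ has failed as a singleton, so $J$ is minimal. Each failing set meets the final $J$, and the sets at one depth of the recursion are disjoint. Hence there are at most $|J|(\lceil\log n\rceil+1)$ failures, and each causes at most two more calls. □

The next lemma is a variant for ratios of a lemma of Goemans, see Radzik [Rad98].

**Lemma 2.2** *Let $z^1,\dots,z^P\in\{0,\pm1\}^n$ be nonzero, and suppose that the ratios $\rho_i:=cz^i/|z^i|_1$ are positive and satisfy $\rho_{i+1}\le\rho_i/2$. Then $P=O(\ell)$.*

**Proof.** From $1/n\le\rho_i<C$ we get $P\le\log(nC)+1$.

Next let $u^i:=\lfloor n/|z^i|_1\rfloor z^i$. Then $n\rho_i/2<cu^i\le n\rho_i$, so $0<cu^{i+2}<cu^i/2$. The subset sums of $u^1,u^3,u^5,\dots$ therefore have distinct objective values. They are integer vectors with entries in $[-nP,nP]$. Hence $2^{P/2}\le(2nP+1)^n$, which gives $P=O(n\log n)$. □

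**Algorithm 2.3 (Scaling with a stack)**

1. $x:=x^0$; start with an empty stack;
2. let $a$ be the top entry of the stack, or $a:=0$ if the stack is empty;
3. if $x$ is not $2a$–stable, find $y$ with $\rho(x,y)>2a$, push $\rho(x,y)$, and go to Step 2 without changing $x$;
4. if $a=0$, return $x$;
5. pop $a$; while $x$ is not $(a/2)$–stable, find $y$ with $\rho(x,y)>a/2$ and set $x:=y$;
6. go to Step 2.

**Theorem 2.4** *Algorithm 2.3 solves* (OPT) *by $O(n\ell\log n)$ calls of* (VER), *or by $O(n\ell)$ calls of* (AUG). *It performs $O(n)$ arithmetic operations per call, on numbers with $O(\log(nC))$ bits.*

**Proof.** Two properties hold whenever Step 2 is reached:

- each stack entry is more than twice the entry below it;
- for each number $b$ popped so far, $x$ is $(b/2)$–stable and all stack entries are at most $b/2$.

A push preserves them, because the new entry exceeds $2a$ and, by stability, is at most $b/2$. Step 5 preserves them, because it ends with an $(a/2)$–stable point, the remaining entries are less than $a/2$, and $a\le b/2$ for all earlier $b$.

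Consequently, any two numbers that are ever pushed differ by a factor of at least 2. By Lemma 2.2 there are $O(\ell)$ pushes, and hence $O(\ell)$ pops. Each execution of Step 3 costs at most $n+1$ calls of (VER).

Step 5 starts at a $2a$–stable point, so the objective value can rise by at most $2an$ during this step. A move that changes $s$ coordinates gains more than $as/2$. The lengths of all moves in the step therefore add up to less than $4n$. With the second method of Lemma 2.1, the step costs $O(n\log n)$ calls.

So the algorithm stops after $O(n\ell\log n)$ calls, and the point it returns is $0$–stable. With an oracle for (AUG), one call with all prices equal to $\mu$ either confirms $\mu$–stability or supplies $y$. Then Step 3 costs one call and Step 5 at most $4n$.

Every threshold $\mu$ is a fraction of size at most $2C$ with denominator at most $2n$. This gives the claim on the arithmetic. □

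An oracle for (IRR–AUG) is in particular one for (AUG). It remains to remove the logarithms when only the calls are counted. We release the coordinates one at a time, as in the ordered shadow rule of [BDKS25].

**Proposition 2.5** *With unrestricted running time,* (OPT) *can be solved by $n(n+1)/2$ calls of* (VER).

**Proof.** Replacing $c$ by $2^nc+(1,2,\dots,2^{n-1})$, we may assume that all 0/1–points have different values. Let $\mathcal F_j:=\{y\in\mathcal F: y_i=x^0_i\text{ for } i>j\}$, so that $\mathcal F_0=\{x^0\}$.

Suppose the best point $x$ of $\mathcal F_{j-1}$ is known. The best point of $\mathcal F_j$ is $x$ or one of $2^{j-1}$ other 0/1–points. For $t\ge cx$, use the prices $g_i=0$ for $i<j$, $g_j=t-cx$, and $g_i=|c|_1$ for $i>j$. Then (1) is positive exactly for those feasible $y$ that lie in $\mathcal F_j$ and have $cy>t$. Binary search among the at most $2^{j-1}+1\le 2^j$ candidates thus finds the best point of $\mathcal F_j$ by $j$ calls. Now sum over $j$. □

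## 3 An Algorithm for the Irreducible Augmentation Problem

The reduction in [SWZ95] computes an augmentation vector of maximum ratio $\rho$. Irreducibility can be had for much less. It suffices to optimize over the first face, in a chain of faces, that contains a better point. This choice is again related to the ordered shadow rule. Merino and Mütze [MM23] use a binary search over such faces to list the vertices of 0/1–polytopes.

**Theorem 3.1** (IRR–AUG) *can be solved by $\lceil\log(n+1)\rceil$ calls of* (OPT) *and $O(n\log n)$ arithmetic operations on numbers with $O(\log(nC))$ bits.*

**Proof.** Given $c$ and $x$, now let $\mathcal F_j:=\{y\in\mathcal F: y_i=x_i\text{ for } i>j\}$. Apply (1) to the objective $(n+1)c$, with prices $1$ for $i\le j$ and $(n+1)|c|_1+1$ for $i>j$. Let $y^j$ be the answer of (OPT) for the resulting vector $w$. If $\mathcal F_j$ contains no point better than $x$, then $y^j=x$. Otherwise, since $c$ is integral, $y^j$ maximizes $c$ over $\mathcal F_j$ and is closest to $x$ among these maximizers.

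Let $j$ be the least index with $y^j\neq x$, and $j:=n+1$ if there is none. Binary search finds $j$ by $\lceil\log(n+1)\rceil$ calls. If $j=n+1$, then $x$ is optimal. Otherwise the search has computed $y^j$, and we return this point.

Suppose that $y^j-x=v+v'$ is a reduction. The supports are disjoint, so we may assume $v'_j=0$. Then $x+v'\in\mathcal F_{j-1}$, whence $cv'\le0$. Thus $x+v\in\mathcal F_j$ is at least as good as $y^j$ and strictly closer to $x$, a contradiction. □

## 4 A Lower Bound for Optimization by Verification

This section proves Theorem 1.1(c), even for a more generous oracle. It accepts any $w\in\mathbb R^n$ and any $x\in\{0,1\}^n$, and answers yes exactly if $x$ belongs to $\mathcal F$ and maximizes $w$. In particular, it can test membership.

**Theorem 4.1** *There is a constant $\gamma>0$ with the following property. For all large $n$ and every integer $K$ with $1\le K\le\gamma n/\log n$, there are $x^0\in\{0,1\}^n$ and $c\in\mathbb Z^n$ with $0<c_j<4n^K$ such that every randomized algorithm making at most $K\lfloor n/2\rfloor$ calls solves* (OPT) *with probability at most $1/n$ on some set $\mathcal F\ni x^0$.*

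The set $\mathcal F$ will consist of $x^0$ and random points on $K$ level sets of $c$, with the better levels more sparsely populated. Identifying a point on a new level takes about $n/2$ answers. The difficulty is to show that no choice of $w$ lets an algorithm skip a level. For this we need to count the points of a level that lie in an arbitrary halfspace, up to a polynomial factor.

### 4.1 Counting Points on a Hyperplane

We combine entropy with Fourier inversion, in the spirit of Barvinok and Hartigan [BH10]. Let $\varepsilon\in(0,1/8]$ be a small absolute constant, to be fixed in Lemma 4.3, and let $L:=16/\varepsilon$. From now on $n$ is sufficiently large, and $Q$ is an even integer with $2\le Q\le\exp(\varepsilon^2n/512)$. By $\|s\|$ we denote the distance from $s\in\mathbb R$ to the nearest integer.

**Lemma 4.2** *There is $c\in\mathbb Z^n$ with $Q\le c_j<2Q$ such that, for every real $\xi$ with $\varepsilon/Q\le|\xi|\le1/2$, at least $n/8$ indices satisfy $\|\xi c_j\|\ge\varepsilon/2$.*

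**Proof.** By symmetry let $\xi>0$. We claim that at least $Q/4$ of the integers $m\in[Q,2Q)$ have $\|\xi m\|\ge\varepsilon$.

If $\xi\le1/(2Q)$, then all $m\le3Q/2$ satisfy $\varepsilon\le\xi m\le3/4$. If $\xi>1/(2Q)$, put $d:=\lceil1/(4\xi)\rceil\le Q/2$, so that $1/4\le\xi d\le3/4$. Each of the $Q-d$ pairs $\{m,m+d\}$ in the range contains a number $m'$ with $\|\xi m'\|\ge1/8$, and no number lies in more than two pairs. This proves the claim.

Choose the $c_j$ independently and uniformly in the range. For fixed $\xi$, Hoeffding's inequality shows that, except with probability $e^{-n/32}$, at least $n/8$ indices have $\|\xi c_j\|\ge\varepsilon$. With positive probability this holds for all multiples of $\varepsilon/(4Q)$ in $[\varepsilon/Q,1/2]$, since there are at most $2Q/\varepsilon$ of them. Rounding $\xi$ down to such a multiple changes $\xi c_j$ by at most $\varepsilon/2$. □

We fix this vector $c$. For $p\in[0,1]^n$ let $\nu_p$ be the distribution of a random point $Y\in\{0,1\}^n$ with independent coordinates and mean $p$. Call $p$ *balanced* if at least $15n/16$ of its coordinates lie in $[1/5,4/5]$.

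**Lemma 4.3** *Let $p$ be balanced and $Y\sim\nu_p$.*

(i) *For every integer $T$, we have $\Pr[cY=T]\le1/Q$.*

(ii) *If $cp$ is an integer and $a,b\in[-1,1]^n$, then*
$$\Pr\big[\,cY=cp,\ \ |a(Y-p)|\le L,\ \ |b(Y-p)|\le L\,\big]\ \ge\ \frac1{n^2Q}.$$

**Proof.** Let $\varphi(t):=\mathbb E\,e^{2\pi\mathrm i\,t(Y-p)}=\prod_j\varphi_j(t_j)$. We have
$$|\varphi_j(s)|^2=1-4p_j(1-p_j)\sin^2\pi s\quad\text{and}\quad|\sin\pi s|\ge2\|s\|.$$
Hence $|\varphi_j(s)|\le\exp(-\|s\|^2)$ whenever $p_j\in[1/5,4/5]$. We evaluate $\varphi$ at
$$t=\xi c+(\alpha a+\beta b)/L,\qquad|\xi|\le1/2,\quad|\alpha|,|\beta|\le2.$$
Here $|t_j-\xi c_j|\le\varepsilon/4$. If $|\xi|\ge\varepsilon/Q$, then by Lemma 4.2 at least $n/16$ indices have both $p_j\in[1/5,4/5]$ and $\|t_j\|\ge\varepsilon/4$. Therefore
$$|\varphi(t)|\le\exp(-\varepsilon^2n/256)\le\frac1{n^3Q}\qquad\text{for }|\xi|\ge\varepsilon/Q.\tag{2}$$
Fourier inversion now gives (i):
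$$\Pr[cY=T]\le\int_{-1/2}^{1/2}|\varphi(\xi c)|\,d\xi\le\frac{2\varepsilon}Q+\frac1{n^3Q}\le\frac1Q.$$

For (ii) we use the standard device of a minorant with compactly supported Fourier transform. Let $B$ be the fourfold convolution of the indicator function of $[-1/2,1/2]$. Explicitly, $B(\alpha)=2/3-\alpha^2+|\alpha|^3/2$ for $|\alpha|\le1$, $B(\alpha)=(2-|\alpha|)^3/6$ for $1\le|\alpha|\le2$, and $B=0$ elsewhere. These formulas show that $B''\ge-3B$. Hence
$$G(\alpha,\beta):=B(\alpha)B(\beta)+\frac{B''(\alpha)B(\beta)+B(\alpha)B''(\beta)}{4\pi^2}$$
satisfies $\frac12B(\alpha)B(\beta)\le G\le1$. In particular, $G\ge0$ everywhere and $G\ge1/72$ on $[-1,1]^2$. Moreover,
$$\iint G(\alpha,\beta)\,e^{2\pi\mathrm i(\alpha s+\beta s')}\,d\alpha\,d\beta=(1-s^2-s'^2)\Big(\frac{\sin\pi s}{\pi s}\Big)^4\Big(\frac{\sin\pi s'}{\pi s'}\Big)^4.$$
The right side is at most the indicator function of $[-1,1]^2$, and its value at the origin gives $\iint G=1$. Since $c(Y-p)$ is an integer, the probability in (ii) is at least
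$$\int_{-1/2}^{1/2}\iint G(\alpha,\beta)\operatorname{Re}\varphi(t)\,d\alpha\,d\beta\,d\xi.$$
By (2), the range $|\xi|\ge\varepsilon/Q$ contributes at least $-1/(n^3Q)$.

On the remaining box $R:=\{|\xi|\le\varepsilon/Q,\ |\alpha|,|\beta|\le2\}$ we have $|t_j|\le3\varepsilon$. Put $q_j:=2\pi^2p_j(1-p_j)t_j^2$ and $q:=\sum_jq_j$. Taylor's formula and $\mathbb E|Y_j-p_j|^3\le p_j(1-p_j)$ give
$$\varphi_j(t_j)=1-q_j+O(\varepsilon q_j)=\exp(-q_j+O(\varepsilon q_j)).$$
The implied constants are absolute. For small $\varepsilon$ it follows that
$$|\varphi(t)-e^{-q}|\le O(\varepsilon)\,q\,e^{-q/2}\le O(\varepsilon)\,e^{-q/4}.$$

Let $I$ be the integral of $e^{-q}$ over the box $\frac12R$. Since $q$ is a quadratic form in $(\xi,\alpha,\beta)$, we have $\int_Re^{-q/4}=8I$. So $R$ contributes at least $I/72-O(\varepsilon)I$. We fix $\varepsilon$ so small that this is at least $I/100$.

Finally, $q=O(1)$ for $|\xi|\le1/(\sqrt n\,Q)$ and $|\alpha|,|\beta|\le1/\sqrt n$. Thus $I=\Omega(n^{-3/2}/Q)$, and (ii) follows. □

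Let $h(s):=-s\ln s-(1-s)\ln(1-s)$ and $H(p):=\sum_jh(p_j)$. Call $p$ *rich* if $H(p)\ge\frac{199}{200}\,n\ln2$. Since $h(1/4)<0.82\ln2$, a rich vector has at least $31n/32$ coordinates in $[1/4,3/4]$, so it is balanced. Write
$$S(T):=\{y\in\{0,1\}^n:cy=T\}.$$

**Proposition 4.4** *There is an absolute constant $A$ such that the following holds for every rich vector $p$.*

(i) *If $p$ is the barycenter of a set $E\subseteq S(T)$, then $|E|\le e^{H(p)}/Q$.*

(ii) *If $cp$ is an integer and $w\in\mathbb R^n$ is arbitrary, then at least $e^{H(p)}/(n^AQ)$ points $y\in S(cp)$ satisfy $wy\ge wp$.*

**Proof.** On the support of $\nu_p$ we have
$$\ln\nu_p(y)=-H(p)+\sum_{j:\,0<p_j<1}(y_j-p_j)\ln\frac{p_j}{1-p_j}.\tag{3}$$
In (i), this support contains $E$, and the average of (3) over $E$ is $-H(p)$. Jensen's inequality and Lemma 4.3(i) give $|E|\,e^{-H(p)}\le\nu_p(E)\le1/Q$.

The claim in (ii) is unchanged if we subtract a multiple of $c$ from $w$. Taking a median of the numbers $w_j/c_j$ as the multiplier, we may assume that $w_j\ge0$ for at least $n/2$ indices and $w_j\le0$ for at least $n/2$ indices. Number the coordinates so that $|w_1|\ge\dots\ge|w_n|$. Let $f_j:=1$ if $w_j\ge0$, and $f_j:=0$ otherwise.

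Let $m$ be the least index with $\sum_{j\le m}|f_j-p_j|\ge L+1$. It exists because $p$ is rich. The sum is at most $L+2$, so at most $4(L+2)$ indices $j\le m$ have $p_j\in[1/4,3/4]$. Put $\sigma:=|w_m|$, and modify $p$ in three steps.

1. Replace $p_j$ by $f_j$ for all $j\le m$. This raises $wp$ by at least $(L+1)\sigma$.
2. Round every other coordinate that is closer than $1/n$ to $0$ or $1$. This lowers $wp$ by at most $\sigma$.
3. So far $cp$ has changed by at most $2Q(L+3)$. Among the indices $j>m$ with $p_j\in[1/4,3/4]$, at least $n/4$ have $w_j\ge0$ and at least $n/4$ have $w_j\le0$. Restore $cp$ by raising the former coordinates equally, or by lowering the latter equally. This does not lower $wp$. The coordinates move by at most $2(L+3)$ in total, and by $O(1/n)$ each.

The resulting vector $\tilde p$ is balanced and satisfies
$$c\tilde p=cp,\qquad w\tilde p\ge wp+L\sigma,\qquad|\tilde p-p|_1\le D:=3(L+3).$$
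From $|h(s)-h(s')|\le h(|s-s'|)$ and the concavity of $h$ we obtain
$$H(\tilde p)\ge H(p)-n\,h(D/n)\ge H(p)-D\ln n.$$

Every fractional coordinate of $\tilde p$ lies in $[1/n,1-1/n]$ and has $|w_j|\le\sigma$. For these coordinates choose $a_j,b_j\in[-1,1]$ with
$$w_j=\sigma a_j,\qquad\ln\frac{\tilde p_j}{1-\tilde p_j}=b_j\ln n,$$
and put $a_j=b_j=0$ elsewhere. Apply Lemma 4.3(ii) to $\tilde p$. Each point $y$ of positive probability in that event satisfies $wy\ge w\tilde p-L\sigma\ge wp$. By (3), its probability is at most $n^Le^{-H(\tilde p)}$. So there are at least $e^{H(\tilde p)}/(n^{L+2}Q)$ such points, and we may take $A:=D+L+2$. □

### 4.2 A Random Feasible Set

Put $\delta:=1/1600$ and $\gamma:=\min\{\varepsilon^2/512,\ \delta/(A+8)\}$. Let $1\le K\le\gamma n/\log n$, so that $n^K\le2^{\gamma n}$. We use the preceding results with $Q:=2n^K$. The *levels* are
$$S_k:=S(T_k),\qquad T_k:=\lfloor|c|_1/2\rfloor-n^{K-k},\qquad k=0,\dots,K.$$
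For a call $(w,x)$, let $U(w,x):=\{y\in\{0,1\}^n:wy>wx\}$. The second part of the next lemma is what prevents the skipping of levels.

**Lemma 4.5**

(i) *Every level has at least $2^{(1-\delta)n}$ points.*

(ii) *Let $0\le i<k<k'\le K$, $x\in S_i$, $w\in\mathbb R^n$, and $U=U(w,x)$. Then*
$$|U\cap S_{k'}|\ \le\ 2n^A\,|U\cap S_k|+2^{(1-4\delta)n}.$$

**Proof.** For (i), let all coordinates of $p$ equal $T_k/|c|_1$. This number is within $1/n$ of $1/2$, so $H(p)\ge(n-1)\ln2$. Proposition 4.4(ii) with $w=0$ gives $|S_k|\ge2^{n-1}/(n^AQ)\ge2^{(1-\delta)n}$.

For (ii), let $E:=U\cap S_{k'}$. We may assume $|E|\ge2^{(1-4\delta)n}$. By subadditivity of entropy, the barycenter $p$ of $E$ satisfies $H(p)\ge\ln|E|\ge\frac{399}{400}\,n\ln2$. Move $p$ towards $x$ until its value is $T_k$:
$$p':=(1-\eta)p+\eta x,\qquad\eta:=\frac{n^{K-k}-n^{K-k'}}{n^{K-i}-n^{K-k'}}\in\Big(0,\frac1n\Big].$$
Then $cp'=T_k$ and $wp'>wx$. By concavity, $H(p')\ge(1-\eta)H(p)\ge H(p)-\ln2$. So both $p$ and $p'$ are rich, and Proposition 4.4 yields
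$$|U\cap S_k|\ \ge\ \frac{e^{H(p')}}{n^AQ}\ \ge\ \frac{e^{H(p)}}{2n^AQ}\ \ge\ \frac{|E|}{2n^A}.\qquad\square$$

**Proof of Theorem 4.1.** Fix $x^0\in S_0$ and put $X_0:=\{x^0\}$. For $k=1,\dots,K$, form $X_k$ by selecting each point of $S_k$ with probability
$$\theta_k:=2^{-(1-2\delta)n}\,n^{(A+8)(K-k)}\ \le\ 2^{-(1-3\delta)n}.$$
All selections are independent. Let $\mathcal F:=X_0\cup\dots\cup X_K$. By Lemma 4.5(i), $X_K$ is empty with probability at most $\exp(-2^{\delta n})$. Otherwise $X_K$ is the set of optimal points.

Call $X_k$ a *net* if it meets every set $U=U(w,x)$ with $\theta_k|U\cap S_k|>n^2$, compare [HW87]. Halfspaces cut at most $2^{n^2}$ different subsets out of $\{0,1\}^n$, see [Cov65]. Hence $X_k$ fails to be a net with probability at most $2^{n^2}e^{-n^2}$.

It suffices to show that every deterministic algorithm succeeds on this random $\mathcal F$ with probability at most $1/n$. The theorem then follows by averaging over the random choices of a randomized algorithm. Put $r:=\lfloor n/2\rfloor$. We view the algorithm as a complete binary decision tree of depth $Kr$, padded arbitrarily where necessary, and divide its calls into $K$ rounds of $r$ calls.

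Consider a *simulated run*. In round $k$, a call $(w,x)$ is answered yes exactly if
$$x\in X_0\cup\dots\cup X_{k-1}\quad\text{and}\quad U(w,x)\cap(X_0\cup\dots\cup X_k)=\emptyset.$$
The first $k$ rounds of this run depend only on $X_1,\dots,X_k$. A simulated answer in round $k$ is correct for $\mathcal F$ unless one of two cases occurs.

*Case 1. The point $x$ belongs to $X_k\cup\dots\cup X_K$.*

Condition on $X_1,\dots,X_{k-1}$. This fixes the node of the tree at which round $k$ begins. Fewer than $2^r$ calls can follow within the round. The point of each of them lies in $X_k\cup\dots\cup X_K$ with probability at most $2^{-(1-3\delta)n}$. So this case occurs in round $k$ with probability at most $2^{r-(1-3\delta)n}\le2^{-n/3}$.

*Case 2. We have $x\in X_i$ for some $i<k$, and $U=U(w,x)$ misses $X_0\cup\dots\cup X_k$ but meets $X_{k'}$ for some $k'>k$.*

Condition on $X_1,\dots,X_k$, and suppose that $X_k$ is a net. All calls of round $k$ are now fixed. Consider one with $x\in X_i$, $i<k$, and $U\cap X_k=\emptyset$. Then $\theta_k|U\cap S_k|\le n^2$. Since $\theta_{k'}\le n^{-A-8}\theta_k$, Lemma 4.5(ii) gives
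$$\Pr[U\cap X_{k'}\ne\emptyset]\ \le\ \theta_{k'}|U\cap S_{k'}|\ \le\ 2n^{-6}+2^{-\delta n}\ \le\ 3n^{-6}.$$
There are at most $n^3$ choices of the round, the call, and $k'$. So this case occurs anywhere in the run with probability at most $3n^{-3}+K(2/e)^{n^2}$.

If neither case ever occurs, the true run coincides with the simulated one. Given $X_1,\dots,X_{K-1}$, the simulated run has at most $2^r$ possible outputs. As in Case 1, its output lies in $X_K$ with probability at most $2^{-n/3}$. Altogether, the algorithm succeeds with probability at most
$$\exp(-2^{\delta n})+(K+1)\,2^{-n/3}+3n^{-3}+K(2/e)^{n^2}\ \le\ \frac1n.\qquad\square$$

The choice $K=\lfloor\gamma n/\log n\rfloor$ gives Theorem 1.1(c).

## 5 Concluding Remarks

The worst–case number of verifications needed for optimization over 0/1–sets lies between $\Omega(n^2/\log n)$ and $n(n+1)/2$. Randomization and unlimited computation therefore save at most a factor $O(\log^3n)$ over Algorithm 2.3.

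The dependence on the coefficients is determined as well. Given a bound $C\ge4n$ on their size, apply Theorem 4.1 with the largest admissible $K$ such that $4n^K\le C$. Together with Theorem 2.4, this shows that the complexity is $n\min\{n,\log C\}$, up to factors polylogarithmic in $n$.

The lower bound uses the fact that each answer is a single bit, and it does not apply to (AUG). We make no claim that our bounds for the oracles (AUG) and (OPT) are optimal, and we leave the logarithmic gaps for (VER) open.
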